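# A SHORT CONVERGENCE PROOF FOR THE HIGH-GAIN K-WINNERS-TAKE-ALL NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Majani, Erlanson and Abu-Mostafa that, at high gain, their network converges to a stable state marking the $K$ largest of $N$ initial values. The proof uses four scalar inequalities and one contraction. It applies, with a single gain threshold, to all initial states whose $K$-th and $(K+1)$-th largest components differ. It covers every sigmoid that meets each line of positive slope at most three times, a property on which the original argument also relies.

## I - INTRODUCTION

A K-Winners-Take-All (KWTA) Network selects the $K$ largest entries of a list of $N$ numbers. Majani, Erlanson and Abu-Mostafa (Majani-89) built one in the continuous Hopfield model (Hopfield-84), with the list as initial state. Their main result, Theorem 7 of that paper, says that for large gain the state tends to a stable equilibrium with a common positive value at the $K$ selected nodes and a common negative value at the others. Their proof classifies the equilibria, eliminates the unwanted ones by linearization and an eigenvalue estimate, and appeals to Hopfield's convergence theorem. We know of no simpler published proof. Related results exist for interactive activation dynamics (Wolfe-91), and for a Hopfield network that starts at zero and receives the list as input currents (Calvert-00).

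Our proof follows just two nodes, the weakest winner and the strongest loser. For instance, if $K=2$ and the initial state is $(0.2,\ 0.9,\ -0.5,\ 0.6,\ 0.4)^T$, these are nodes 4 and 5. When either of the two is saturated on its correct side, it drives the other toward the opposite side. When both are on the steep part of the sigmoid, they move apart exponentially. These two effects carry the state into a region where the dynamics is a contraction. No energy function, linearization or classification of equilibria is needed. Beyond elementary facts on differential equations and matrices, we use only the contraction mapping principle.

Section II gives the model and fixes the gain. Section III constructs the desired equilibrium state and proves it stable. Section IV proves convergence to it, which completes the proof. Section V shows that our hypotheses lose nothing against the original ones, and compares the argument with earlier work.

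## II - THE NETWORK AND ITS GAIN

Let $1\le K\le N-1$, $|a|<1$, $\lambda=N-1+|a|$ and $C>0$. The KWTA Network is the system

$$C\frac{du_i}{dt}=-\lambda u_i+a\,g(u_i)-\sum_{j\ne i}g(u_j)+2K-N,\qquad i=1,\dots,N,$$

where $g(x)=f(Gx)$ and $G>0$ is the gain. The sigmoid $f$ is differentiable and satisfies:

- **(S0)** $0<f'(s)\le f'(0)=1$, and $f(s)\to\pm1$ as $s\to\pm\infty$;
- **(S1)** $f'$ is bounded away from zero on bounded intervals;
- **(S2)** $s f'(s)\to0$ as $|s|\to\infty$.

These are immediate for the usual sigmoids, such as $\tanh$. Majani-89 lists (S0), and also uses the property that a line of positive slope meets the sigmoid at most three times. That property implies (S1) and (S2), while under (S0) alone the theorem is false (Section V-1).

Measuring time in units of $C/\lambda$, we write the system as

$$\dot u=\Phi(u)-u,\qquad \lambda\Phi(u)=T\,g(u)+(2K-N)\mathbf 1,\qquad T=(a+1)I-\mathbf 1\mathbf 1^T, \tag{1}$$

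where $g$ acts componentwise and $\mathbf 1=(1,\dots,1)^T$. Since $\Phi$ is Lipschitz, solutions are unique and exist for all time.

We now choose the gain. Put

$$\rho=\frac{1-|a|}{3\lambda}.$$

Fix $M>0$ such that $1-f(M)$ and $1+f(-M)$ are at most $\lambda\rho/N$, and put $\delta=M/G$. There is a $G_0$, depending only on $N$, $a$ and $f$, such that for all $G\ge G_0$ we have $\delta\le\rho$ and

$$g'(x)\ge \frac{2\lambda}{a+1}\quad\text{for } |x|\le3\delta, \tag{2}$$

$$g'(x)\le \frac12\quad\text{for } |x|\ge\rho. \tag{3}$$

Indeed, in (2) we have $g'(x)\ge G\inf_{|s|\le3M}f'(s)$, which tends to infinity with $G$ by (S1). In (3) we have $g'(x)\le\rho^{-1}\sup_{|s|\ge G\rho}|s|f'(s)$, which tends to zero by (S2). Throughout Sections III and IV we assume (S0)–(S2) and $G\ge G_0$.

## III - THE DESIRED EQUILIBRIUM STATE AND ITS STABILITY

The system is unchanged by permuting the nodes, so we take the winners to be $1,\dots,K$ and the losers to be $K+1,\dots,N$. We first show that saturation of either group drives the other group the right way.

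**Lemma 1:** If $u_j\le-\delta$ for all $j>K$, then $\Phi_i(u)\ge2\rho$ for all $i\le K$. If $u_j\ge\delta$ for all $j\le K$, then $\Phi_i(u)\le-2\rho$ for all $i>K$.

**Proof of Lemma 1.**

Under the first hypothesis, $1+g(u_j)\le\lambda\rho/N$ for all $j>K$. Since $|g|<1$, we get for $i\le K$

$$\lambda\Phi_i(u)=1+a\,g(u_i)+\sum_{j\le K,\ j\ne i}\bigl(1-g(u_j)\bigr)-\sum_{j>K}\bigl(1+g(u_j)\bigr)\ \ge\ 1-|a|-\lambda\rho=2\lambda\rho .$$

Under the second, we get in the same way for $i>K$

$$\lambda\Phi_i(u)=-1+a\,g(u_i)+\sum_{j\le K}\bigl(1-g(u_j)\bigr)-\sum_{j>K,\ j\ne i}\bigl(1+g(u_j)\bigr)\ \le\ -2\lambda\rho .\qquad\blacksquare$$

Consider the closed region

$$R=\{u:\ u_i\ge\rho\ \text{ for } i\le K,\quad u_i\le-\rho\ \text{ for } i>K\}.$$

**Theorem 1:** The region $R$ contains exactly one equilibrium state $u^*$. Its first $K$ components have a common value $\alpha>0$, and the others a common value $\beta<0$. It is asymptotically stable, and every trajectory that eventually stays in $R$ converges to it.

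**Proof of Theorem 1.**

By Lemma 1 and $\delta\le\rho$, the map $\Phi$ sends $R$ into $R$. The symmetric matrix $T$ has eigenvalues $a+1$ and $a+1-N$, both at most $\lambda$ in absolute value. So by (3), in the Euclidean norm,

$$\|\Phi(u)-\Phi(v)\|\le\|g(u)-g(v)\|\le\tfrac12\|u-v\|\qquad(u,v\in R).$$

By the contraction mapping principle, $\Phi$ has a unique fixed point $u^*$ in $R$. By uniqueness, $u^*$ is unchanged by permuting the winners or permuting the losers. Thus $u^*=(\alpha,\dots,\alpha,\beta,\dots,\beta)^T$, and Lemma 1 gives $\alpha\ge2\rho$ and $\beta\le-2\rho$.

While a trajectory is in $R$,

$$\frac{d}{dt}\|u-u^*\|^2=2\langle u-u^*,\ \Phi(u)-\Phi(u^*)\rangle-2\|u-u^*\|^2\le-\|u-u^*\|^2 .$$

This proves the convergence. It also proves asymptotic stability, because $R$ contains the ball of radius $\rho$ about $u^*$. ∎

## IV - THE DYNAMICS OF THE NETWORK

It remains to bring the trajectory into $R$. Subtracting two equations of (1) gives

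$$\frac{d}{dt}(u_i-u_j)=\frac{a+1}{\lambda}\bigl(g(u_i)-g(u_j)\bigr)-(u_i-u_j). \tag{4}$$

The right side is at most a constant times $|u_i-u_j|$ in absolute value. By Gronwall's inequality, $u_i-u_j$ is either always zero or never zero. Hence the order of the components is preserved, as observed in Majani-89.

We shall apply the next lemma four times. "Eventually" means "for all sufficiently large $t$".

**Lemma 2:** Let $y(t)$ be differentiable, $r$ real and $\varepsilon>0$. Suppose that, eventually, $\dot y\ge\varepsilon$ whenever $y\le r$. Then eventually $y>r$.

**Proof of Lemma 2.**

Once the hypothesis is in force, $y$ cannot stay at or below $r$ forever, since it would then tend to infinity. After exceeding $r$ it cannot return to $r$, since at the first return we would have $\dot y\le0$. ∎

**Theorem 2:** If $u_1(0)\ge\dots\ge u_K(0)>u_{K+1}(0)\ge\dots\ge u_N(0)$, then eventually $u(t)\in R$.

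**Proof of Theorem 2.**

Let $p=u_K$ and $q=-u_{K+1}$. Since order is preserved, the gap $d=p+q$ is always positive, and it suffices to show that eventually $p,q>\rho$. If $q\ge\delta$, then all losers are at or below $-\delta$, and Lemma 1 gives $\dot p\ge2\rho-p$. Therefore

$$q\ge\delta\ \text{ and }\ p\le\rho\quad\Longrightarrow\quad\dot p\ge\rho . \tag{5}$$

By the second half of Lemma 1, (5) also holds with $p$ and $q$ exchanged, so each argument below for $p$ applies to $q$ as well. Each step takes place after the conclusion of the preceding one has come into force, and ends with Lemma 2.

1. If $p\le-\delta$, then $q>\delta$ because $d>0$, so $\dot p\ge\rho$ by (5). Hence eventually $p,q>-\delta$.

2. If now $d\le2\delta$, then $p$ and $q$ lie in $(-\delta,3\delta)$, so $u_K$ and $u_{K+1}$ lie in $[-3\delta,3\delta]$. By (2) and (4), $\dot d\ge2d-d=d$, so $\log d$ has derivative at least $1$. Hence eventually $d>2\delta$.

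3. If now $p\le\delta$, then $q>\delta$ because $d>2\delta$, so $\dot p\ge\rho$ by (5). Hence eventually $p,q>\delta$.

4. If now $p\le\rho$, then $\dot p\ge\rho$ by (5). Hence eventually $p,q>\rho$. ∎

Together, these two theorems give the main theorem of Majani-89.

**Theorem 3:** Let $f$ satisfy (S0)–(S2), and let $G\ge G_0(N,a,f)$. There are numbers $\alpha>0>\beta$ with the following property. From every initial state whose $K$-th and $(K+1)$-th largest components differ, the KWTA Network converges to the state equal to $\alpha$ at the nodes with the $K$ largest initial values and to $\beta$ at the other nodes. This state is an asymptotically stable equilibrium.

**Proof of Theorem 3.**

Number the nodes in decreasing order of initial value, and apply Theorem 2 and then Theorem 1. ∎

The classification of stable states now comes as a consequence. Any asymptotically stable equilibrium attracts an open set, hence some state with distinct components. It is therefore one of the limits in Theorem 3, and there are exactly $\binom NK$ asymptotically stable equilibria.

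## V - DISCUSSION

### V-1. THE HYPOTHESES

Nothing in this subsection is used in the proof above.

**Ties.** If the $K$-th and $(K+1)$-th largest initial values are equal, the set of winners is undefined. The two nodes then stay equal by (4), so they cannot tend to limits of opposite signs. The exclusion in Theorem 3 is thus necessary. All other ties are allowed.

**The original sigmoids are covered.** The proof of Theorem 1 of Majani-89 takes it as a property of the sigmoid that a line of positive slope meets it at most three times. Given (S0), this property implies (S1) and (S2). To see this, consider for $\sigma>0$ the function

$$h(x)=f(x)-f(s)-\sigma(x-s).$$

It is positive near $-\infty$, negative near $+\infty$, and by assumption has at most three zeros.

For (S1), fix $L>0$ and take $\sigma$ so small that $(2L+1)\sigma$ is less than both $f(L+1)-f(L)$ and $f(-L)-f(-L-1)$. Suppose $|s|\le L$ and $f'(s)<\sigma$. Then $h$ is negative at $-L-1$, positive just left of $s$, negative just right of $s$, and positive at $L+1$. This forces five zeros. Hence $f'\ge\sigma$ on $[-L,L]$.

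For (S2), fix $0<\varepsilon<1$ and take $\sigma=\varepsilon/s$ with $s>0$. As $s\to\infty$, we have $h(-s)\to2\varepsilon-2<0$ and $h(s/2)\to\varepsilon/2>0$. If $f'(s)>\sigma$, then $h$ is also negative just left of $s$ and positive just right of $s$, which for large $s$ again forces five zeros. Hence $sf'(s)\le\varepsilon$ for large $s$. The same argument applied to $-f(-x)$ handles the other tail.

**Condition (S0) alone is not enough.** Take $N=2$, $K=1$ and $a=0$. Let $f$ be smooth and odd, satisfy (S0), and have $f'(n)=1/2$ at every integer $n\ge2$. Such an $f$ is obtained by giving $f'$ narrow bumps of small total area. The trajectory from $(1,-1)^T$ has the form $(x,-x)^T$, where

$$\dot x=f(Gx)-x .$$

The ratio $f(s)/s$ has positive derivative at $s=n$ and tends to zero at infinity, so it has a largest maximizer $s_n>n$ on $[n,\infty)$. Choose $G=s_n/f(s_n)>n$, and put $x_n=s_n/G=f(s_n)<1$. Then $\dot x$ is negative for $x>x_n$, zero at $x_n$, and nonpositive just below $x_n$. The trajectory from $x=1$ therefore tends to $x_n$, while trajectories starting just below $x_n$ do not. So for arbitrarily large gains, the limit is not asymptotically stable.

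Condition (S2) enters only through (3), which the proof of Theorem 2 does not use. For large gain and no tie at the $K$-th place, the signs of the nodes therefore eventually identify the $K$ winners under (S0) and (S1) alone. This includes every continuously differentiable $f$ satisfying (S0).

### V-2. RELATION TO EARLIER WORK

The network, the theorem and the use of (4) to preserve order are due to Majani-89. Order preservation in competitive networks goes back at least to Grossberg-73. Lemma 1 is a counterpart, valid away from equilibrium, of the counting that Majani-89 derives from its Theorem 2. Locating stable equilibria in saturated regions, as in our Theorem 1, is a standard technique (Vidyasagar-93, Cheng-06). Proving directly that an ordered trajectory eventually acquires the right signs is in the spirit of Calvert-00, where the list enters through the inputs and not through the initial state.

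The step we believe to be new is the proof of Theorem 2, which makes it unnecessary to study any other equilibrium. It also settles a point that the original argument passes over. The energy function of Hopfield-84 shows that trajectories approach equilibria, but not that they approach stable ones, and the tied trajectories above do not. A proof along the original lines must therefore also exclude convergence of an untied trajectory to an unstable equilibrium. Here the growth of the gap in step 2 takes care of this, however small the initial gap is.

Our threshold $G_0$ is sufficient, and we make no claim that it is sharp.

## VI - CONCLUSION

For a sigmoid satisfying (S0)–(S2), a large gain and no tie at the $K$-th place, the decision of the KWTA Network can be followed on the two nodes at the boundary between winners and losers. The steep part of the sigmoid separates them, and the external input $2K-N$ sends them to opposite sides of zero. The flat tails of the sigmoid then make the whole state contract to its limit.
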